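\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gen}[2]{\langle #1\rangle_{#2}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Using Mal'tsev Backdoors Without Finding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When constraints have unbounded arity, finding a strong backdoor of size $k$ to an idempotent tractable class is W[2]-hard, even on Boolean CSPs. We show that for languages with a Mal'tsev polymorphism, a small backdoor can nevertheless be exploited. Suppose that an instance of size $N$, with constraints given as lists of tuples, has a strong backdoor of size $k$ to these languages. On every fixed domain, a zero-error randomized algorithm that is not given the backdoor solves the instance in expected time $f(k)N^{O(1)}$. It writes the solution set as the union of the solution sets of polylogarithmically many Mal'tsev instances. The polymorphism may depend on the assignment of the backdoor. If it does not, the algorithm is FPT in $k$ plus the domain size. For coset constraints over a finite group we give a deterministic FPT algorithm that also counts the solutions.
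\end{abstract}

\section{Introduction}

A strong backdoor of a constraint satisfaction problem (CSP) is a set of variables each of whose assignments leaves an easy instance~\cite{WGS}. A backdoor of size $k$ over a domain of size $d$ reduces the problem to $d^k$ easy instances. Small backdoors were proposed as an explanation of why many instances can be solved quickly, but the explanation is incomplete as long as the solver has to be told where the backdoor is.

Carbonnel, Cooper and Hebrard~\cite{CCH} showed that locating it is hard. For every idempotent tractable class defined by polymorphisms, backdoor detection is W[2]-hard for the parameter $k$, already on the Boolean domain. Gaspers et al.~\cite{GMOSZ} obtained related bounds. Both papers recover fixed-parameter tractability, for suitable classes, by including the arity in the parameter. Without a bound on the arity, the obvious algorithm tries all sets of $k$ variables and takes time $N^{O(k)}$ on an instance of size $N$.

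These lower bounds concern the backdoor, whereas the goal is a solution. We ask whether the mere \emph{existence} of a small backdoor makes an instance easy, whatever its arity. The answer is positive for languages with a Mal'tsev polymorphism, the class that generalizes systems of linear equations~\cite{BD}. Throughout, constraints are lists of allowed tuples, as in~\cite{CCH}, and the algorithms receive $k$ but no backdoor. Our results are the following.

\begin{itemize}
\item On every fixed domain, instances with a strong backdoor of size $k$ to the Mal'tsev languages can be solved by a zero-error randomized algorithm in expected time $f(k)N^{O(1)}$. Different assignments of the backdoor may use different polymorphisms. If a single polymorphism works for all of them, the expected time is $f(k,d)N^{O(1)}$ with an absolute exponent (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

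\item If the target class consists of the coset constraints over a given finite group, the solutions can be counted deterministically in time $f(k,d)N^{O(1)}$ (Theorem~\ref{thm:group}).

\item These results cannot be obtained by approximating the backdoor to within a function of $k$, unless FPT $=$ W[1]. Extending them to weak backdoors, or to unbounded domains with parameter $k$ alone, would give a randomized FPT algorithm for \textsc{$k$-Clique} (Propositions~\ref{prp:approx} and~\ref{prp:weak}).
\end{itemize}

The algorithms branch on sets of tuples instead of variables. The hidden backdoor partitions each relation according to the values of the backdoor variables. We show that a single failure of closure under a polymorphism can be amplified into a statistical test that tells two parts from each other. Such tests yield large sets of tuples that avoid one part entirely. Restricting a constraint to such a set is a step that can be taken only a bounded number of times in a row.

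Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:group} treats cosets, where the branching is simple, and Section~\ref{sec:maltsev} proves the main theorem. Section~\ref{sec:limits} contains the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Instances.} An instance $I=(X,D,C)$ consists of variables $X$, a domain $D$ of size $d\ge2$, and a nonempty set $C$ of constraints. A constraint $c=(S_c,R_c)$ has a scope $S_c\subseteq X$ and a relation $R_c\subseteq D^{S_c}$ whose tuples are listed explicitly. We write $\Sol(I)$ for the set of solutions and $N\ge4$ for the length of the encoding. A \emph{subinstance} is obtained by deleting tuples from the relations. Logarithms are binary, $f$ denotes a computable function, and in $N^{O(1)}$ the constant is absolute unless the domain is said to be fixed.

\medskip
\noindent\textbf{Mal'tsev operations.} An operation $p:D^3\to D$ is \emph{Mal'tsev} if $p(x,x,y)=p(y,x,x)=y$ for all $x,y$. In particular it is idempotent. Operations act on tuples coordinatewise. A relation is \emph{$p$-closed} if $p$ preserves it, and an instance is $p$-closed if all its relations are. Bulatov and Dalmau~\cite{BD} showed that, given $p$ and a $p$-closed instance, one can find a solution or establish that there is none in polynomial time.

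We write $\gen{Y}{p}$ for the smallest $p$-closed superset of $Y$. A \emph{violation} in a relation $R$ is a quadruple $(p;r_1,r_2,r_3)$ with $r_1,r_2,r_3\in R$ and $p(r_1,r_2,r_3)\notin R$. Given $Y\subseteq R$, we can add images under $p$ to $Y$ until the set is closed or an image falls outside $R$. In polynomial time, this either computes $\gen{Y}{p}\subseteq R$ or finds a violation whose three tuples lie in $\gen{Y}{p}$.

\medskip
\noindent\textbf{Backdoors, types and fibres.} Assigning a value to a variable deletes the tuples that disagree with it and then removes the variable. Let $\cP$ be a nonempty set of Mal'tsev operations on $D$. A set $B\subseteq X$ is a \emph{strong $\cP$-backdoor} if every assignment of $B$ leaves an instance that is $p$-closed for some $p\in\cP$.

Fix such a set $B$ with $|B|\le k$, and put $m=d^k$. For a constraint $(S,R)$, the \emph{type} of a tuple of $D^S$ is its restriction to $B\cap S$. The \emph{fibre} $R_\beta$ is the set of tuples of $R$ of type $\beta$. There are at most $m$ types, and the type of $p(t,u,v)$ is obtained by applying $p$ to the types of $t,u,v$. If an assignment of $B$ that extends $\beta$ leaves a $p$-closed instance, then $R_\beta$ is $p$-closed, by idempotency. Hence every fibre is closed under some member of $\cP$. Types and fibres appear only in the analysis, since the algorithms do not know $B$.

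\begin{example}
Consider a Boolean constraint with one variable for each linear form on $\mathbb{F}_2^h$, and one tuple for each point $x$ with $x_1x_2=0$, giving the values of the forms at $x$. It is not closed under $p(x,y,z)=x+y+z$. For every form $y$, the variables $y$ and $y+x_1$ make up a strong $\{p\}$-backdoor. Thus this constraint excludes no variable from being in a backdoor of size two. Yet its set of tuples visibly splits into three affine subspaces, according to the value of $(x_1,x_2)$.
\end{example}

\section{Coset constraints}
\label{sec:group}

In this section $D$ is a group and $p(x,y,z)=xy^{-1}z$. The nonempty $p$-closed relations on a scope $S$ are the cosets of subgroups of $D^S$. The solutions of a $p$-closed instance form a coset or the empty set, and their number can be computed in polynomial time~\cite{FV,BD}.

\begin{lemma}
\label{lem:split}
Let $R$ be a nonempty relation that is not a coset, but whose nonempty fibres are cosets. Given $R$ and $m$, one can list in polynomial time at most $2^{m+1}m^2+1$ nonempty proper subsets of $R$, one of which is a union of fibres.
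\end{lemma}

\begin{proof}
For $t,t'\in R$ let $U(t,t')=\{x\in R\mid xt^{-1}t'\in R\}$. List the sets that arise in this way from at least $|R|^2/(2^{m+1}m^2)$ pairs. Add the set $x_0K$, where $x_0\in R$ is arbitrary and $K=\{g\mid Rg=R\}$. The group $K$ is easy to compute because $K\subseteq x_0^{-1}R$. Finally, discard $R$ if it was listed.

Write each nonempty fibre as $R_\beta=x_\beta H_\beta$, and let $Q=xH$ be a largest one. If $t,t'\in Q$, then $t^{-1}t'$ is the identity on $B\cap S$. So $U(t,t')$ is the union of the fibres $R_\beta$ with $t^{-1}t'\in H_\beta$, and it contains $Q$.

Suppose that $H_\beta\ne H$ for some $\beta$. Since $|H_\beta|\le|H|$, the subgroup $H\cap H_\beta$ is proper in $H$. Hence $U(t,t')$ avoids $R_\beta$ for at least half of the pairs in $Q^2$, that is, for at least $|R|^2/(2m^2)$ pairs. There are at most $2^m$ unions of fibres, so one of these sets is listed.

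Otherwise $H\subseteq K$, and $x_0K$ is a union of left cosets of $H$ inside $R$, hence a union of fibres. It differs from $R$ because $R$ is not a coset.\qed
\end{proof}

\begin{theorem}
\label{thm:group}
Given a finite group $D$, an integer $k$, and an instance over $D$ that has a strong backdoor of size at most $k$ to the coset constraints of $D$, the solutions can be counted deterministically in time $f(k,d)N^{O(1)}$.
\end{theorem}

\begin{proof}
Let $R$ be as in Lemma~\ref{lem:split}. Repeatedly split a part that is not a coset into a listed subset and its complement, trying all choices and making at most $m-1$ splits. This produces at most $f(m)$ partitions of $R$ into cosets. In one of them, every part is a proper union of fibres.

The algorithm is recursive and has a depth limit $b$. As long as some tuple of some constraint is incompatible with all tuples of a coset constraint, it deletes that tuple. If a relation is now empty, or all relations are cosets, it counts directly. Otherwise, if $b>0$, it picks a constraint $(S,R)$ that is not a coset and computes the partitions above. For each partition it makes one recursive call per part, with $R$ replaced by that part and with limit $b-1$. If all calls for some partition succeed, it returns the sum of their answers. In all other cases it fails. Any number returned is correct.

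The deletions intersect relations with cosets. They therefore keep $B$ a backdoor, and they keep coset constraints $p$-closed. For $A\subseteq B$, let $\psi(A)$ be the least size of the projection on $A$ of a $p$-closed constraint whose scope contains $A$, or $d^{|A|}$ if there is none. These numbers never increase, and their sum is at most $(d+1)^k$.

After the deletions, $R$ has at most $\psi(B\cap S)$ nonempty fibres. Replacing $R$ by a coset that is a proper union of fibres thus decreases $\psi(B\cap S)$, and keeps $B$ a backdoor. By induction, a call succeeds whenever $B$ is a backdoor and $\sum_A\psi(A)\le b$. We take $b=(d+1)^k$.\qed
\end{proof}

Counting solutions over a finite Boolean language is \#P-complete unless all its relations are affine~\cite{CH}. So, assuming FP $\ne$ \#P, Theorem~\ref{thm:group} with $D=\mathbb{Z}_2$ covers all Boolean languages whose counting problem is tractable.

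\section{Mal'tsev constraints}
\label{sec:maltsev}

For a general Mal'tsev operation, the sets $U(t,t')$ need not be unions of fibres, and different fibres may be closed under different operations. We aim for something weaker than Lemma~\ref{lem:split}: inside any given set of tuples, find a large subset in which some type is absent.

Put $\ell=d^{d+1}\lceil\log N\rceil+1$. In this section, the constants hidden in $\ell^{O(1)}$ and $\ell^{O(\log\ell)}$ are computable functions of $k$ and $d$. A procedure is \emph{efficient} if it runs in time $f(k,d)N^{O(1)}$.

\subsection{Mal'tsev relations with few tuples}

A relation with $N$ tuples may have a very large arity. If it is closed under a Mal'tsev operation, however, a logarithmic number of columns control it. The proof uses the signatures of Bulatov and Dalmau~\cite{BD}.

\begin{lemma}
\label{lem:forks}
Let $p$ be a Mal'tsev operation and let $Q\subseteq D^S$ be $p$-closed, with $|Q|\le N$.
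\begin{enumerate}
\item[(a)] For every $w\in D^S\setminus Q$ there is a set $F\subseteq S$ with $|F|\le\ell$ on which $w$ agrees with no tuple of $Q$.
\item[(b)] A strictly increasing chain of nonempty $p$-closed subsets of $Q$ has at most $\ell$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $Q\ne\emptyset$ and order the columns. A \emph{fork} of a relation is a triple $(i,a,a')$ with $a\ne a'$ such that two of its tuples $v,v'$ agree before column $i$ and have $v[i]=a$, $v'[i]=a'$. In a $p$-closed relation a fork can be used at any tuple $t$ with $t[i]=a$: the tuple $p(t,v,v')$ agrees with $t$ before column $i$ and has value $a'$ there.

We first bound the number of forks of $Q$. Draw $t\in Q$ column by column, choosing each value uniformly among those that keep the prefix extendable. We claim that if $a$ occurs in column $i$, then $\Pr[t[i]=a]\ge d^{1-d}$.

For an extendable prefix $u$, let $A(u)$ be the set of values in column $i$ of the tuples that extend $u$. For prefixes $u,u'$ of the same length, $A(u)$ and $A(u')$ are equal or disjoint. Indeed, if $v$ extends $u$, both $v'$ and $v''$ extend $u'$, and $v[i]=v'[i]$, then $p(v,v',v'')$ extends $u$ and has value $v''[i]$ in column $i$. Each length from $0$ to $i$ thus defines a partition of the values of column $i$. These partitions get finer and end with singletons, so they change at most $d-1$ times. A step that does not change the partition preserves the property $a\in A(u)$, and any other step preserves it with probability at least $1/d$. This proves the claim.

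If $(i,a,a')$ is a fork and $t[i]=a$, then step $i$ had at least two choices. Hence every column with a fork contributes at least $d^{1-d}$ to the entropy of $t$, which is at most $\log N$. So at most $d^{d-1}\log N$ columns have a fork, and $Q$ has at most $\ell-1$ forks.

For (a), let $u\in Q$ have the longest common prefix with $w$, and let $i$ be the first column where they differ. Let $F$ consist of $i$ and the columns with a fork. Suppose that $t\in Q$ agrees with $w$ on $F$. The first difference between $t$ and $u$ is in a column with a fork, so it is not before $i$. Then $t$ agrees with $w$ up to and including $i$, contradicting the choice of $u$.

For (b), let $Q_1\subsetneq Q_2$ be members of the chain and $w\in Q_2\setminus Q_1$. Choose $u\in Q_1$ and $i$ as above. Then $(i,u[i],w[i])$ is a fork of $Q_2$. It is not a fork of $Q_1$, since using it at $u$ would give a longer common prefix. So the set of forks grows strictly along the chain.\qed
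\end{proof}

The next lemma is a form of the known fact that Mal'tsev algebras have strong cube terms~\cite{Oprsal}. We write $[j]=\{1,\ldots,j\}$.

\begin{lemma}
\label{lem:cube}
Let $Q\subseteq D^S$ be closed under a Mal'tsev operation $p$. Let $j\ge1$ and let $(w^\omega)_{\omega\subseteq[j]}$ be tuples of $D^S$ with $w^\omega\in Q$ for all $\omega\ne\emptyset$. Call a column $x$ \emph{flat} if, for some $s\in[j]$, the value $w^\omega[x]$ never changes when $s$ is added to $\omega$. Then some tuple of $Q$ agrees with $w^\emptyset$ on all flat columns.
\end{lemma}

\begin{proof}
We define a term $\kappa_j$ in the tuples $w^\omega$ with $\omega\ne\emptyset$. Let $\kappa_1=w^{\{1\}}$, and
\[
\kappa_j=p\Bigl(\kappa_{j-1}\bigl((w^\omega)_\omega\bigr),\ \kappa_{j-1}\bigl((w^{\omega\cup\{j\}})_\omega\bigr),\ w^{\{j\}}\Bigr),
\]
where $\omega$ ranges over the nonempty subsets of $[j-1]$. Its value lies in $Q$. If $x$ is flat with $s=j$, the first two arguments agree at $x$, so the value at $x$ is $w^{\{j\}}[x]=w^\emptyset[x]$. If $x$ is flat with $s<j$, then by induction the value is $p(w^\emptyset[x],w^{\{j\}}[x],w^{\{j\}}[x])=w^\emptyset[x]$.\qed
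\end{proof}

\subsection{From one violation to a test}

Fix a constraint $(S,R)$ of an instance with a strong $\cP$-backdoor of size at most $k$. Put
\[
e=3^m,\qquad n=3e^2,\qquad j=\lceil d^3\ln(2\ell)\rceil,\qquad
\lambda=\min\{1/(4e),\,2^{-j-5}\}=\ell^{-O(1)}.
\]
Let $Y\subseteq R$ be nonempty and let $J$ be a set of types occurring in $Y$. To draw tuples \emph{according to} a vector $\sigma$ of types from $J$ is to draw them independently, the $i$-th being uniform among the tuples of $Y$ of type $\sigma_i$.

A \emph{test} is an efficiently computable predicate on $R^n$. It is \emph{separating} for $(Y,J)$ if there are $\sigma,\sigma'\in J^n$ such that it accepts with probability at least $\lambda$ on inputs drawn according to $\sigma$, and never accepts on inputs drawn according to $\sigma'$.

\begin{lemma}
\label{lem:test}
There is an efficient randomized procedure that receives $R$, $Y$, an operation $q\in\cP$ and a violation $(g;r_1,r_2,r_3)$ in $R$ with $g\in\cP$, and outputs a test with the following guarantee. Suppose that each type of $J$ accounts for at least $\delta|Y|$ tuples of $Y$, and that
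\begin{enumerate}
\item[(i)] $R_\gamma$ is $q$-closed for some $\gamma\in J$;
\item[(ii)] $R_\alpha$ is $g$-closed for some $\alpha\in\gen{J}{q}$;
\item[(iii)] the types $\beta_1,\beta_2,\beta_3$ of $r_1,r_2,r_3$ lie in $\gen{\gen{J}{q}}{g}$.
\end{enumerate}
Then the test is separating for $(Y,J)$ with probability at least
\[
\frac{2^{-j-5}}{3j|\cP|^3}\,\bigl(\delta^{e^2}/2\bigr)^{6j}.
\]
\end{lemma}

\begin{proof}
For $p\in\cP$, let $\tau_p$ be the $e$-ary operation computed by a complete ternary tree of depth $m$ with $p$ at every inner node. There are at most $m$ types and $p$ is idempotent. So, for any set $J'$ of types, every member of $\gen{J'}{p}$ is a value of $\tau_p$ on arguments from $J'$. Let $\tau$ be the $e^2$-ary operation that splits its arguments into $e$ blocks, applies $\tau_q$ to each block, and applies $\tau_g$ to the $e$ \emph{inner values} so obtained. A \emph{derived tuple} is the value of $\tau$ on independent uniform tuples of $Y$.

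\smallskip
\emph{The procedure.} It outputs one of three tests, each with probability $1/3$.
\begin{enumerate}
\item Accept if the value of $\tau_q$ on the first $e$ inputs is not in $R$.
\item Evaluate $\tau$ on the first $e^2$ inputs. Accept if all inner values are in $R$ and the final value is not.
\item Choose $h\in\{0,\ldots,j-1\}$ and $p_1,p_2,p_3\in\cP$ uniformly. For $i=1,2,3$, start from $r_i$ and apply $h$ maps $x\mapsto p_i(v,u,x)$, each with fresh derived tuples $v,u$. Call the result $r_i'$, and draw one more derived tuple $u_i$. These choices are fixed as part of the test.

The test splits its input into three groups and applies $\tau$ to each, obtaining $z_1,z_2,z_3$. It computes $y_i=p_i(z_i,u_i,r_i')$, and accepts if $y_1,y_2,y_3\in R$ and $g(y_1,y_2,y_3)\notin R$.
\end{enumerate}

\emph{The first two tests.} By (ii) there is a vector $\sigma^0\in J^{e^2}$ for which all inner values have type $\alpha$. By (iii) there are vectors $\sigma^1,\sigma^2,\sigma^3\in J^{e^2}$ with $\tau(\sigma^i)=\beta_i$. Test~1 never accepts inputs that all have type $\gamma$. Test~2 never accepts when its first $e^2$ inputs are drawn according to $\sigma^0$. If either test is separating we are done, so assume that neither is.

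Draw arguments for $\tau$ according to $\sigma^i$, where $i\in[3]$. Each inner value lies outside $R$ with probability less than $1/(4e)$. The probability that all inner values are in $R$ and the final value is not is less than $1/4$. So the final value lies in $R$ with probability at least $1/2$. Let $\nu_i$ be its distribution conditioned on this event. Then $\nu_i$ is supported on $R_{\beta_i}$, and the distribution of a derived tuple is pointwise at least $(\delta^{e^2}/2)\,\nu_i$.

\smallskip
\emph{The violation survives random moves.} Let $p_i\in\cP$ preserve $R_{\beta_i}$. For $i\in[3]$ and $s\in[j]$, draw $v_{i,s}$ and $u_{i,s}$ independently from $\nu_i$. For $\omega\subseteq[j]$, let $r_i^\omega$ be obtained from $r_i$ by applying the maps $x\mapsto p_i(v_{i,s},u_{i,s},x)$ for $s\in\omega$, in increasing order. Then $r_i^\omega\in R_{\beta_i}$. All the tuples
\[
w^\omega=g(r_1^\omega,r_2^\omega,r_3^\omega)
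\]
have the same type $\beta=g(\beta_1,\beta_2,\beta_3)$, and $w^\emptyset\notin R$. The fibre $R_\beta$ is closed under a Mal'tsev operation. By Lemma~\ref{lem:forks}(a), there is a set $F$ of at most $\ell$ columns, independent of the draws, on which $w^\emptyset$ agrees with no tuple of $R_\beta$.

Two independent tuples with the same distribution agree in a given column with probability at least $1/d$. So, for a given column $x$ and a given $s$, with probability at least $d^{-3}$ we have $v_{i,s}[x]=u_{i,s}[x]$ for all three $i$. The three maps with index $s$ then act as the identity in column $x$, which is therefore flat. As $\ell(1-d^{-3})^j\le1/2$, all columns of $F$ are flat with probability at least $1/2$.

When this happens, Lemma~\ref{lem:cube} shows that $w^\omega\notin R$ for some $\omega\ne\emptyset$. Hence there is a fixed $\omega\ne\emptyset$ with $\Pr[w^\omega\notin R]\ge2^{-j-1}$.

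\smallskip
\emph{The third test.} Suppose that the procedure picks these operations $p_i$ and $h=|\omega|-1$. Imagine first that the derived tuples used for index $i$ are drawn from $\nu_i$. Then $u_i$ and $r_i'$ both have type $\beta_i$, so $y_i$ has the same type as $z_i$.

On inputs drawn according to $(\sigma^0,\sigma^0,\sigma^0)$, all $y_i$ have type $\alpha$. The test never accepts them, because $R_\alpha$ is $g$-closed.

On inputs drawn according to $(\sigma^1,\sigma^2,\sigma^3)$, all $z_i$ lie in $R$ with probability at least $1/8$. Conditioned on this, $(y_1,y_2,y_3)$ is distributed as $(r_1^\omega,r_2^\omega,r_3^\omega)$. The acceptance probability, averaged over the choice of the test, is thus at least $2^{-j-4}$. So with probability at least $2^{-j-5}$, the chosen test accepts with probability at least $2^{-j-5}$, and is separating.

The procedure uses at most $6j$ derived tuples. Replacing the $\nu_i$ by the true distribution therefore multiplies this lower bound by at worst $(\delta^{e^2}/2)^{6j}$.\qed
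\end{proof}

A hybrid argument turns a separating test into a subset of $Y$ in which one type has become rare.

\begin{lemma}
\label{lem:hybrid}
Suppose that each type of $J$ accounts for at least $\delta|Y|$ tuples of $Y$, and put $\mu=\lambda(\delta^2/2)^n$. Given a separating test for $(Y,J)$, choose an input position uniformly and fill the other positions with independent uniform tuples of $Y$. Let $Y'$ be the set of tuples of $Y$ that complete this to an accepted input. With probability at least $\delta^n\mu/(4n)$, we have $|Y'|\ge\delta\mu|Y|/4$ and some type of $J$ accounts for at most $\delta|Y'|$ tuples of $Y'$.
\end{lemma}

\begin{proof}
Let $P_i$ be the acceptance probability when the first $i$ types are taken from $\sigma'$ and the others from $\sigma$. Then $P_0\ge\lambda$ and $P_n=0$. Let $i$ be the first index with $P_i\le(\delta^2/2)P_{i-1}$, so that $P_{i-1}\ge\mu$.

With probability at least $\delta^n/n$, position $i$ is chosen and the other tuples have the types that define both $P_{i-1}$ and $P_i$. Condition on this event. Let $a$ be the fraction of the tuples of $Y$ of type $\sigma_i$ that lie in $Y'$, and define $a'$ likewise for $\sigma_i'$. Then
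\[
\mathbb{E}[a-a'/\delta^2]=P_{i-1}-P_i/\delta^2\ge\mu/2 .
\]
Since $a-a'/\delta^2\le1$, this quantity is at least $\mu/4$ with probability at least $\mu/4$. In that case $|Y'|\ge a\delta|Y|\ge\delta\mu|Y|/4$, and the number of tuples of type $\sigma_i'$ in $Y'$ is at most $a'|Y|\le\delta^2a|Y|\le\delta|Y'|$.\qed
\end{proof}

\subsection{Large sets that miss a type}

\begin{lemma}
\label{lem:extract}
There are numbers $\theta=\ell^{-O(1)}$ and $\rho=\ell^{-O(\log\ell)}$ and an efficient randomized procedure \textsc{Extract} with the following property. Let $Y_0\subseteq R$ and let $\Delta$ be the set of types occurring in $Y_0$. Let $(p;r_1,r_2,r_3)$ be a violation in $R$ with $p\in\cP$ and $r_1,r_2,r_3\in\gen{Y_0}{p}$. Given $R$, this violation and a nonempty set $Z\subseteq Y_0$, the procedure outputs a set $E\subseteq Z$. If $R_\alpha$ is $p$-closed for some $\alpha\in\Delta$, then with probability at least $\rho$ we have $|E|\ge\theta|Z|$ and some type of $\Delta$ does not occur in $E$.
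\end{lemma}

\begin{proof}
The procedure starts with $Y=Z$ and runs at most $m$ rounds. In each round it chooses $q\in\cP$ uniformly and tosses a coin.
\begin{itemize}
\item On heads, it selects the given violation.
\item On tails, it grows a set $G$, initially empty. While $|G\cap Y|<|Y|/2$, it adds a uniform tuple of $Y\setminus G$ to $G$ and closes $G$ under $q$. If the loop ends with $G\subseteq R$, the procedure stops and outputs $G\cap Y$. If a closure leaves $R$, it selects the violation thus found.
\end{itemize}
With $q$ and the selected violation it builds a test by Lemma~\ref{lem:test}, and replaces $Y$ by the set $Y'$ of Lemma~\ref{lem:hybrid}. If $Y'$ is empty, or the rounds run out, it outputs $\emptyset$.

For the analysis, let $\eta_0=1/2$ and, for $1\le s\le m$,
\[
\delta_s=\eta_{s-1}/2,\qquad \mu_s=\lambda(\delta_s^2/2)^n,\qquad
\eta_s=\min\Bigl\{\frac{\delta_s^2\mu_s}{4},\ \frac1{4\ell+4}\Bigr\}.
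\]
All these numbers are $\ell^{-O(1)}$. The \emph{rank} of a nonempty set $Y$ is the least $s$ for which there is a set $J$ of $s$ types such that at most $\eta_s|Y|$ tuples of $Y$ have a type outside $J$. The rank lies between $1$ and $m$. Since $\eta_s+\delta_s\le\eta_{s-1}$, minimality implies that every type of $J$ accounts for at least $\delta_s|Y|$ tuples.

Consider a round that starts with a set $Y$ of rank $s$, witnessed by $J$. We show that with probability $\ell^{-O(\log\ell)}$ one of the following happens:
\begin{enumerate}
\item[(A)] the procedure outputs at least half of $Y$, and the output misses a type of $\Delta$;
\item[(B)] $Y$ is replaced by a set of smaller rank and of size at least $\delta_s\mu_s|Y|/4$.
\end{enumerate}
The lemma follows, since (B) can happen at most $m-1$ times in a row.

Fix $\gamma\in J$. With probability at least $1/|\cP|$, the operation $q$ preserves $R_\gamma$. Assume that it does, so that condition (i) of Lemma~\ref{lem:test} holds.

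Suppose first that $\Delta\subseteq\gen{J}{q}$. The types of $r_1,r_2,r_3$ lie in $\gen{\Delta}{p}$. So, if the coin shows heads, the selected violation satisfies (ii) and (iii) with $g=p$.

Suppose now that $\Delta\not\subseteq\gen{J}{q}$, and that the coin shows tails. The successive nonempty sets $G$ that stay inside $R$ form a strictly increasing chain of $q$-closed sets of size at most $N$. By Lemma~\ref{lem:forks}(b), at most $\ell+1$ tuples are drawn. Each has a type outside $J$ with probability at most $2\eta_s$, so with probability at least $1/2$ none does. All generated tuples then have their type in $\gen{J}{q}$. If the loop ends normally, we are in case (A). Otherwise the violation found satisfies (ii) and (iii), with $g=q$ and with $\gamma$ in the role of $\alpha$.

Whenever (i)--(iii) hold, we apply Lemmas~\ref{lem:test} and~\ref{lem:hybrid} with $\delta=\delta_s$. With probability $\ell^{-O(\log\ell)}$, we get $|Y'|\ge\delta_s\mu_s|Y|/4$, and some $\beta\in J$ accounts for at most $\delta_s|Y'|$ tuples of $Y'$. The types outside $J$ account for at most $\eta_s|Y|\le\delta_s|Y'|$ tuples. Hence at most $\eta_{s-1}|Y'|$ tuples of $Y'$ have a type outside $J\setminus\{\beta\}$. This is case (B).\qed
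\end{proof}

\subsection{The decomposition algorithm}

\textsc{Extract} succeeds only with small probability, and we cannot check whether its output misses a type. The algorithm therefore tries each output with a smaller depth limit, and discards the tuples only if the recursive call succeeds.

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that receives an instance $I$, an integer $k$ and a set $\cP$ of Mal'tsev operations on the domain. Whenever it halts, it outputs subinstances $I_1,\ldots,I_t$ of $I$, each closed under some member of $\cP$, such that
\[
\Sol(I)=\Sol(I_1)\cup\dots\cup\Sol(I_t)\qquad\text{and}\qquad t\le(\log N)^{f(k,d)} .
\]
If $I$ has a strong $\cP$-backdoor of size at most $k$, its expected running time is at most $f(k,d)\,N^{|\cP|+O(1)}$.
\end{theorem}

\begin{proof}
A \emph{state} is a family $\bY=(Y_c)_{c\in C}$ with $Y_c\subseteq R_c$. A \emph{cover} of $\bY$ is a list of subinstances of $I$, each closed under a member of $\cP$, such that every solution of the instance with relations $Y_c$ solves one of them. These subinstances may use tuples of $R_c\setminus Y_c$.

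Let $K=\lceil\ell/\theta\rceil$ and $M=\lceil4K/\rho\rceil$. The procedure $\textsc{Cover}(\bY,b)$ runs as follows.
\begin{enumerate}
\item While some tuple of some $Y_c$ agrees on $S_c\cap S_{c'}$ with no tuple of some $Y_{c'}$, delete it. If some $Y_c$ is empty, return the empty list.
\item If there is $p\in\cP$ with $\gen{Y_c}{p}\subseteq R_c$ for all $c$, return the single instance with these relations.
\item Otherwise, for each $p\in\cP$, find a constraint $c_p$ and a violation of $p$ in $R_{c_p}$ whose tuples lie in $\gen{Y_{c_p}}{p}$. Check by exhaustive search whether the at most $|\cP|$ constraints $(S_{c_p},Y_{c_p})$ have a common solution. If not, return the empty list.
\item If $b>0$, do the following for each $p\in\cP$. Start with $Z=Y_{c_p}$ and an empty list, and repeat $M$ times:
\begin{itemize}
\item Run \textsc{Extract} on $Z$ and the violation of $p$, obtaining $E$.
\item If $|E|\ge\theta|Z|$, call \textsc{Cover} with limit $b-1$ on the state obtained from $\bY$ by replacing $Y_{c_p}$ with $E$. If the call does not fail, append its output to the list and remove $E$ from $Z$.
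\item If $Z$ is empty, return the list.
\end{itemize}
\item Fail.
\end{enumerate}

\emph{Correctness and size.} By induction on $b$, every list returned is a cover of $\bY$, whether or not a backdoor exists. In step~4, $K$ removals suffice to empty $Z$, because $(1-\theta)^KN<1$. So the list has at most $K^b$ members.

\smallskip
\emph{Success probability.} Let $B$ be a strong $\cP$-backdoor of $I$ with $|B|\le k$, and put
\[
\Psi(\bY)=\sum_{A}\ \min_{c\,:\,A\subseteq S_c}\bigl|\{u|_A : u\in Y_c\}\bigr| ,
\]
where $A$ ranges over the subsets of $B$ that are contained in some scope. Then $\Psi(\bY)\le(d+1)^k$, and deleting tuples never increases $\Psi$. We prove by induction on $b$ that if $\Psi(\bY)\le b$, the call fails with probability at most $1/2$.

Assume that step~4 is reached. The term $A=\emptyset$ shows that $b\ge1$. Take the common solution of step~3, restrict it to the variables of $B$ on which it is defined, and extend it arbitrarily to all of $B$. This assignment leaves an instance that is $p$-closed for some $p\in\cP$. Let $c=c_p$. The tuple of $Y_c$ used by the common solution has a type $\alpha$ for which the fibre $(R_c)_\alpha$ is $p$-closed. So Lemma~\ref{lem:extract} applies, with $Y_0=Y_c$, throughout the loop for this $p$.

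Let $A=B\cap S_c$. After step~1, all sets $Y_{c'}$ with $A\subseteq S_{c'}$ have the same projection on $A$, namely the set $\Delta$ of types occurring in $Y_c$. Replacing $Y_c$ with a subset that misses a type of $\Delta$ therefore decreases $\Psi$. By Lemma~\ref{lem:extract} and the induction hypothesis, each iteration makes a removal with probability at least $\rho/2$, whatever happened before. The expected number of iterations needed to empty $Z$ is at most $2K/\rho\le M/2$. Markov's inequality completes the induction.

\smallskip
\emph{Running time.} We call \textsc{Cover} with $Y_c=R_c$ and $b=(d+1)^k$, and repeat until it succeeds. The expected number of attempts is at most two. An attempt makes at most $(|\cP|M+1)^b=\ell^{O(\log\ell)}$ calls to \textsc{Cover}, and each of them runs \textsc{Extract} at most $|\cP|M$ times. Since $\ell$ is logarithmic in $N$, both numbers are at most $f(k,d)N$. The search in step~3 takes time $f(k,d)N^{|\cP|+O(1)}$, and all other steps are efficient. Finally, $K^b=\ell^{O(1)}\le(\log N)^{f(k,d)}$.\qed
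\end{proof}

\begin{corollary}
\label{cor:main}
Consider instances that have a strong backdoor of size at most $k$ to the class of languages with a Mal'tsev polymorphism.
\begin{enumerate}
\item[(a)] On every fixed domain, a zero-error randomized algorithm finds a solution, or establishes that there is none, in expected time $f(k)N^{O(1)}$. The exponent depends on the domain.
\item[(b)] If one Mal'tsev operation preserves the residual instances of all assignments of the backdoor, this can be done in expected time $f(k,d)N^{O(1)}$ with an absolute exponent. The operation need not be given.
\end{enumerate}
\end{corollary}

\begin{proof}
A Mal'tsev operation on a subset of $D$ extends to $D$: on the remaining triples, let $p(x,y,z)$ be $z$ if $x=y$ and $x$ otherwise. For (a), apply Theorem~\ref{thm:main} to the set of all Mal'tsev operations on $D$, and solve each $I_i$ with the algorithm of~\cite{BD}. For (b), interleave the runs for the at most $d^{d^3}$ one-element sets $\cP$ and use the first output, which is always correct.\qed
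\end{proof}

\section{Limits}
\label{sec:limits}

The backdoor cannot be recovered, even approximately. This follows from the reduction used in~\cite[Proposition~2]{CCH}, which preserves the optimum.

\begin{proposition}
\label{prp:approx}
Let $g$ be a computable function. Unless FPT $=$ W[1], no FPT algorithm, given a Boolean instance with a strong backdoor of size $k$ to the affine languages, always finds a strong backdoor of size at most $g(k)$ to the Mal'tsev languages.
\end{proposition}

\begin{proof}
Take a \textsc{Hitting Set} instance and pad its sets with private elements so that each has size at least three. Create one variable per element. On each set, place the relation $\{(1,0,0),(0,1,0),(0,0,1)\}$ with its last column repeated as needed.

No Mal'tsev operation preserves this relation, since it would produce $(1,1)$ in the first two columns. Assigning any of its variables leaves at most two tuples, and such a Boolean relation is affine. So the backdoors to either class are exactly the hitting sets. Unless FPT $=$ W[1], \textsc{Hitting Set} has no FPT approximation within any computable function of $k$~\cite{KLM}.\qed
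\end{proof}

A \emph{weak} backdoor is a set of variables with at least one assignment that leaves a satisfiable instance of the target class. Our proofs use the closure of all fibres, including those that contain no solution. Neither this assumption nor the dependence on $d$ is likely to be removable.

\begin{proposition}
\label{prp:weak}
Suppose that solutions can be found in expected time $f(k)N^{O(1)}$ for one of the following families:
\begin{enumerate}
\item[(a)] Boolean instances with a weak backdoor of size $k$ to the affine languages;
\item[(b)] satisfiable instances over arbitrary domains with a strong backdoor of size $k$ to the Mal'tsev languages.
\end{enumerate}
Then \textsc{$k$-Clique} has a randomized FPT algorithm with one-sided error.
\end{proposition}

\begin{proof}
For (a), take a variable $x_{i,v}$ for each $i\in[k]$ and each vertex $v$. For $i<i'$, place a constraint on the variables with first index $i$ or $i'$. It has one tuple for each ordered pair $(u,v)$ of adjacent vertices, in which exactly $x_{i,u}$ and $x_{i',v}$ equal $1$. Solutions correspond to ordered $k$-cliques. If $(v_1,\ldots,v_k)$ is a clique, setting every $x_{i,v_i}$ to $1$ leaves a satisfiable instance with one tuple per relation, which is affine.

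For (b), use the usual encoding with $k$ variables ranging over the vertices. The set of all variables is a strong backdoor.

In both cases, run the assumed algorithm for twice its time bound, and accept if it outputs a solution.\qed
\end{proof}

\section{Related work}

The closest earlier results concern detection. Carbonnel, Cooper and Hebrard~\cite{CCH} give an FPT algorithm in $k$ plus the arity for polynomially recognizable classes with a finite Helly number. Gaspers et al.~\cite{GMOSZ} allow the polymorphism to vary with the assignment, as we do, and give an FPT algorithm in $k$, $d$ and the arity. Ganian, Ramanujan and Szeider~\cite{GRS1,GRS2} solve instances through more general kinds of backdoors to finite languages. They observe in~\cite{GRS1} that the hardness of detection prevents their approach from reaching unbounded arity. We know of no earlier FPT algorithm for Mal'tsev backdoors with unbounded arity, even in the Boolean affine case.

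The idea of solving an instance without finding an optimal backdoor comes from SAT~\cite{GS1}. For bounded treewidth, Gaspers and Szeider~\cite{GS2} do so by computing a backdoor whose size is bounded by a function of $k$. Proposition~\ref{prp:approx} excludes that route here. Stronger, nearly logarithmic, inapproximability of \textsc{Hitting Set} has been proved recently~\cite{GR,LZ}.

Bodirsky~\cite{Bodirsky} shows that instances with a Taylor polymorphism can be solved in FPT time for the parameter $d$. This concerns a larger class, but corresponds to $k=0$. The use of random cubes in Lemma~\ref{lem:test} is modelled on self-correction and low-degree testing~\cite{BLR,AKKLR}.

\section{Conclusion}

For Mal'tsev languages, the hardness of backdoor detection does not carry over to solving. With constraints given as tables over a fixed domain, the existence of a strong backdoor of size $k$ suffices for a zero-error randomized FPT algorithm, at any arity. For cosets of a finite group, the algorithm is deterministic and counts solutions.

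We have not shown that the general algorithm can be derandomized, nor that the exponent in Corollary~\ref{cor:main}(a) can be made independent of the domain. The subinstances of Theorem~\ref{thm:main} may overlap, so exact counting beyond groups does not follow. The dependence on $k$ is very large and has not been optimized. The main remaining question is whether the theorem extends to edge polymorphisms, and eventually to all idempotent tractable classes. Lemmas~\ref{lem:forks}(b) and~\ref{lem:cube} rely on the Mal'tsev identities and would have to be replaced.

\end{document}
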